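# Informative Gradients Give Lipschitz GANs No Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Lipschitz GAN (LGAN), the gradient of the optimal discriminator points from each generated sample to a real sample. We show that this property cannot be improved to a convergence rate. For each standard LGAN loss, each bounded learning-rate schedule and each horizon, we construct data in the unit ball of $\mathbb R^3$ on which training with the exact optimal discriminator keeps a constant error throughout. The constant does not depend on the horizon or on how small the rates are. The gradient norm never changes, so rules that adapt to it fail as well. For every small constant learning rate, we construct a spurious equilibrium in the plane that attracts all nearby generators exponentially fast. Such equilibria can occur once the step length exceeds $2/3$ of the spacing of the data, and we prove that $2/3$ is sharp.

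**Table 1.** What is known about updates along the optimal discriminator.

| | Loss | Step | Conclusion |
|---|---|---|---|
| Zhou et al. (2019) | general | not specified | gradients point to real samples |
| Milne et al. (2021) | linear | no sample overshoots | $W_1$ decreases geometrically |
| Milne et al. (2022) | linear | fewer than half overshoot | $W_1$ decreases |
| Theorem 1 | general | any bounded schedule | constant error for arbitrarily long |
| Theorem 2 | general | any small constant rate | attracting spurious equilibrium |
| Theorem 3 | general | small rate, step $\le\frac23$ spacing | no such equilibrium |

## 1. Introduction

The generator of a GAN learns about the real distribution only through the gradient of the discriminator. Zhou et al. (2019) observed that this gradient is often uninformative, and that a penalty on the Lipschitz constant repairs it. In the resulting LGANs, the gradient at a generated sample points to a real sample, and the only Nash equilibrium is the true one. They argued from these facts that, for disjoint supports, each update draws the generated distribution towards the real one.

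It is natural to look for a quantitative version of this argument. For the linear loss, Milne et al. (2021; 2022) proved that the error decreases as long as few samples step past their targets. One might expect overshooting to cost only about one step length, as it does in convex subgradient descent. A suitable schedule would then give a rate such as $T^{-1/2}$.

In this paper we show that this expectation is false. Samples that overshoot can be passed from one real point to the next, and so carried back to where they started. We call this *sample circulation*. It holds a constant fraction of the generated mass at a constant distance from all real data, however small the steps are. It occurs with disjoint supports, an exactly optimal discriminator and uniquely determined gradients.

Section 2 fixes the setting and Section 3 describes the mechanism. Section 4 states the results. Sections 5 and 6 discuss related work and what remains open. The proofs are in Appendix A.

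## 2. Preliminaries

### 2.1 Notation and Notions

We write $P_r,P_g$ for the real and generated distributions on $\mathbb R^d$, and $S_r,S_g$ for their supports. The Lipschitz constant of $f$ is $k(f)$, and $W_p$ is the Wasserstein distance of order $p$. The *spacing* of $P_r$ is the infimum of the distances between distinct points of $S_r$. We call $P_g$ **$c$-far** if
$$P_g\{x:\operatorname{dist}(x,S_r)\ge c\}\ge c .$$
This implies $W_1(P_g,P_r)\ge c^2$.

### 2.2 Lipschitz GANs

The LGAN discriminator minimizes, over all Lipschitz functions,
$$J(f)=\mathbb E_{P_g}\phi(f)+\mathbb E_{P_r}\varphi(f)+\lambda k(f)^2,\qquad\lambda>0. \tag{1}$$
The losses are convex and $C^2$, with $\phi'>0>\varphi'$, and $\phi'+\varphi'$ vanishes somewhere. After shifting $f$ and rescaling $J$, we have $\phi'(0)=-\varphi'(0)=1$. We assume throughout that
$$\phi,\varphi\text{ are both affine (the linear loss)},\quad\text{or}\quad\phi''(0)+\varphi''(0)>0. \tag{2}$$
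This covers the four losses proposed by Zhou et al., in which $\phi(x)=\varphi(-x)$ is $x$, $\log(1+e^x)$, $x+\sqrt{x^2+1}$ or $e^x$.

### 2.3 The Generator Update

We take the generator loss $-f$ used in their experiments, and let the generator follow the gradient exactly:
$$P_{t+1}=(\mathrm{id}+\eta_t\nabla f_t)_\#P_t,\qquad f_t\text{ optimal for }P_g=P_t. \tag{3}$$

We call $P_g$ **regular** if the following hold.

- The supports $S_g$ and $S_r$ are disjoint.
- Some optimal discriminator is differentiable on $S_g$.
- All optimal discriminators have the same Lipschitz constant $k>0$.
- There is a map $x\mapsto y(x)\in S_r$ such that every optimal discriminator has gradient $k\frac{y(x)-x}{\|y(x)-x\|}$ at $P_g$-almost every $x$ where it is differentiable.

At a regular distribution, (3) is unambiguous. Every sample moves towards a real sample by the *step length* $s=\eta k$.

For the linear loss, $k=W_1/(2\lambda)$ and $\min J=J(0)-\lambda k^2$. The optimal discriminators are $k$ times those of the Wasserstein GAN (WGAN). In this case (3) is the algorithm of Milne et al. (2021), whose step length is a multiple of $W_1$.

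## 3. The Sample Circulation

### 3.1 Streams and Belts

Place generated samples one step apart around a closed loop. Along one straight part, the *stream*, the only real point is a heavy one at the far end, and all samples head for it. Along the rest, the *belt*, a real point lies just ahead of each sample.

A belt sample steps towards its real point, overshoots, and lands just behind the next one. The belt therefore carries samples from the end of the stream back to its beginning. If the belt is long enough, optimal transport prefers this assignment to the one that would reverse the belt. All samples then advance while their distribution stays fixed.

Two things are needed to turn this picture into our results. A single belt must work for many step lengths at once. Also, a large overshoot amplifies sideways errors, so a stable loop needs a further mechanism.

### 3.2 Certifying the Optimal Discriminator

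Let $P_r=\sum_yw_y\delta_y$ have finite support. Couple a bounded $X\sim P_g$ with a *partner* $Y$ that takes every value in $S_r$ with positive probability, and put $\ell=\|Y-X\|$. The law of $Y$ need not be $P_r$.

**Proposition 1.** *Suppose that $k>0$ and levels $(b_y)_{y\in S_r}$ satisfy:*

**(C1)** *for all $(x,y)$ in the support of $(X,Y)$, we have $x\ne y$ and $b_y-k\|x-y\|>b_{y'}-k\|x-y'\|$ for all $y'\in S_r\setminus\{y\}$;*

**(C2)** *$\mathbb E[\phi'(b_y-k\ell);\,Y=y]+w_y\varphi'(b_y)=0$ for all $y\in S_r$;*

**(C3)** *$G:=\mathbb E[\phi'(b_Y-k\ell)\,\ell]=2\lambda k$.*

*Then $f(x)=\max_y(b_y-k\|x-y\|)$ is optimal, and $P_g$ is regular with gradient $k(Y-X)/\ell$.*

## 4. Limits of Lipschitz GANs

Throughout this section the losses and $\lambda$ are fixed, and constants may depend on them.

### 4.1 No Learning-Rate Schedule Gives a Rate

**Theorem 1.** *For every $\bar\eta>0$ there are $k,c>0$ with the following property. For every $T$ and all $\eta_0,\dots,\eta_T\in(0,\bar\eta]$, there are finitely supported $P_r,P_0$ in the unit ball of $\mathbb R^3$ such that, for every $t\le T$:*

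*(a) $P_t$ is regular;*

*(b) $P_t$ is $c$-far;*

*(c) $k(f_t)=k$ exactly.*

Property (c) extends the bound to adaptive rules.

**Corollary 1.** *Let $\eta_t\in(0,\bar\eta]$ be any deterministic function of $t$ and the gradient norms $k(f_0),\dots,k(f_t)$. For every $T$ there is an instance in the unit ball of $\mathbb R^3$ with regular iterates and $\min_{t\le T}W_1(P_t,P_r)\ge c^2$.*

To prove it, feed the constant sequence $k,k,\dots$ to the rule and apply Theorem 1 to the rates it returns. For the linear loss, the rule may also observe $W_1$ and the objective value, since $k$ determines both. The corollary then includes bounded Polyak steps, AdaGrad-Norm, and reducing the rate on a plateau.

For WGAN, the obstruction can be placed on a single pair of distributions.

**Corollary 2.** *Let $(s_t)$ be positive and bounded, and let $a_t\to0$. There are $P_r,P_0$ on $\mathbb R^3$ with exponential tails, where $P_0$ has a density, such that the following holds. For any optimal 1-Lipschitz WGAN discriminators $f_t$, the iterates $P_{t+1}=(\mathrm{id}+s_t\nabla f_t)_\#P_t$ satisfy $W_1(P_t,P_r)\ge a_t$ for all large $t$.*

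**Remark.** On the line, the expected rate does hold for the linear loss whenever (3) is defined. Let $\theta_t=\eta_t/(2\lambda)\le1$, so that $s=\theta_tW_1$. The monotone coupling is optimal for both $W_1$ and $W_2$, so one step lowers $W_2^2$ by at least $2sW_1-s^2\ge\theta_tW_1^2$. For $P_r,P_0$ in $[-1,1]$ this gives $\min_{t\le T}W_1\le2(\sum_{t\le T}\theta_t)^{-1/2}$. By Theorem 1, no uniform bound tending to zero is possible in three dimensions.

### 4.2 The Stability of Circulation

The initialization in Theorem 1 is finely tuned. With a constant learning rate, an open set of initializations fails forever.

**Theorem 2.** *For every $\rho<3/2$ there is $c>0$ with the following property. For all $d\ge2$ and $0<\eta\le\lambda/6$, there are $P_r,P^*$ in the unit ball of $\mathbb R^d$, each with $O(1/\eta)$ atoms, such that:*

*(a) $P^*$ is regular, $c$-far, and fixed by (3) with $\eta_t=\eta$;*

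*(b) the spacing of $P_r$ is at least $\rho s$, where $s$ is the step length at $P^*$;*

*(c) for every $P_0$ sufficiently close to $P^*$ in $W_\infty$, all iterates are regular and $W_\infty(P_t,P^*)\to0$ exponentially.*

The neighbourhood in (c) depends on $\eta$ and contains distributions with densities. The theorem is consistent with the uniqueness of the Nash equilibrium, because every sample of $P^*$ keeps moving.

### 4.3 The Exact Threshold

Both $d\ge2$ and $\rho<3/2$ are necessary.

**Theorem 3.** *Let $P_r,P_g$ be supported in the unit ball of $\mathbb R^d$ with $P_g(S_r)=0$, and let $0<\eta\le2\lambda/\phi'(4/\lambda)$. Suppose that an optimal $f$ is differentiable $P_g$-almost everywhere and that $(\mathrm{id}+\eta\nabla f)_\#P_g=P_g$. Then $d\ge2$, and the spacing of $P_r$ is less than $\frac32\eta k(f)$.*

## 5. Related Work

Gulrajani et al. (2017) described the direction of the optimal WGAN gradient, and Zhou et al. (2019) extended the description to LGANs. Updates of the form (3) were used by Nitanda and Suzuki (2018).

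The closest results are those of Milne et al., for the linear loss and generators with densities. Their 2021 paper proves geometric decrease until the step reaches the shortest transport length. Their 2022 paper (Proposition 7) proves decrease whenever more than half of the mass does not overshoot. Our examples show that progress can stop entirely beyond these regimes. Gu et al. (2022) give a dissipation identity for smooth solutions of a related Lipschitz-regularized flow in continuous time, where overshooting does not arise.

The cycles found by Nagarajan and Kolter (2017) and Mescheder et al. (2018) involve a discriminator that lags behind the generator. Ours is always optimal. Chu et al. (2020) show that the optimal WGAN discriminator lacks the smoothness used in standard descent arguments.

Pathological subgradient dynamics were constructed by Daniilidis and Drusvyatskiy (2019) and Ríos-Zertuche (2020). Li (2026) uses a contracting cycle to attract iterates to a nonminimizing critical point. These works design the objective, whereas here it is prescribed by (1).

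We also use some classical ideas. Maxima of cones are the usual potentials in semi-discrete transport (Hartmann and Schuhmacher, 2020), and Corollary 1 is a resisting-oracle argument (Nemirovski and Yudin, 1983).

## 6. Conclusion

An exactly optimal LGAN discriminator can send every sample towards real data without moving the generated distribution towards the real one. This rules out a uniform rate for every bounded schedule and every bounded deterministic rule based on gradient norms. At a constant rate the failure can be stable, and we found the exact ratio of step length to data spacing at which it appears.

The data in Theorem 1 depend on the schedule and the horizon, and we do not bound their number. The theorem does not cover random learning rates or line searches. We leave open whether it holds in the plane, and whether vanishing, nonsummable learning rates can fail forever on one fixed pair of distributions.

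## A. Proofs

### A.1 Proof of Proposition 1

The function $f$ is $k$-Lipschitz. By (C1), it equals a single smooth cone near each point of $S_g$. If $x$ has partner $y$, then $b_y\le f(y)\le f(x)+k\|x-y\|=b_y$. Hence $f(y)=b_y$ and $k(f)=k$. No $x\in S_g$ equals a real point $y'$, since the cone of $y'$ would attain the maximum at $x$, contrary to (C1).

Let $\tilde f$ have Lipschitz constant $\tilde k$, and put $Z=\phi'(f(X))>0$. Convexity and (C2) give the first line below, and (C3) gives the second:
$$
\begin{aligned}
J(\tilde f)-J(f)&\ge\mathbb E\big[Z\big((\tilde f-f)(X)-(\tilde f-f)(Y)\big)\big]+\lambda(\tilde k^2-k^2)\\
&=\mathbb E\big[Z\big(\tilde k\ell-\tilde f(Y)+\tilde f(X)\big)\big]+\lambda(\tilde k-k)^2 .
\end{aligned}
$$
Both terms are nonnegative, so $f$ is optimal. Any optimal $\tilde f$ has $\tilde k=k$ and $\tilde f(Y)-\tilde f(X)=k\ell$ almost surely. It thus has slope $k$ along $[X,Y]$, and its gradient at $X$, if it exists, is $k(Y-X)/\ell$. ∎

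### A.2 Choosing the Real Weights

Conditions (C2) and (C3) involve only the law of $(Y,\ell)$, so in this subsection $Y$ is an abstract label with finitely many values.

Fix $k_0\in(0,1]$ such that, on $[-10k_0,10k_0]$, we have $\phi',|\varphi'|\in[\frac12,2]$ and $16k_0\phi''\le1$. For a nonlinear loss, we also require one of $\phi'',\varphi''$ to be positive on this whole interval, which (2) allows.

**Lemma 1.** *Let $0<k\le k_0$. Let $(Y,\ell^0)$ satisfy $0\le\ell^0\le1$, and let heights $u_y\in[0,1]$ be given.*

*(a) There are a probability vector $w$ and $\beta\in[-k,k]$ such that the levels $b_y^0=\beta+ku_y$ satisfy (C2). The resulting $G$ lies in $[\frac12\mathbb E\ell^0,2\mathbb E\ell^0]$. For a mixture of two fixed laws of $(Y,\ell^0)$, it is continuous in the mixing weight.*

*(b) Keep $w$ and $Y$, and assume that all labels have positive probability. For $0<k'<2k$ and $0\le\ell\le2$, condition (C2) for $(k',\ell)$ has a solution with*
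$$|b_y-b_y^0|\le\operatorname*{ess\,sup}_{Y=y}|k'\ell-k\ell^0|. \tag{4}$$
*The resulting $G(k',\ell)$ is $C^1$ in $(k',\ell)\in\mathbb R\times L^\infty$, and*
$$dG=\mathbb E[R\,d\ell]-K\,dk',\qquad\tfrac14\le R\le3,\quad K\ge0. \tag{5}$$

*Proof.* For the linear loss, take $w$ to be the law of $Y$, $\beta=0$ and $b=b^0$. Then $G=\mathbb E\ell$. Now suppose the loss is nonlinear.

(a) Define $w_y$ by (C2). The sum $\sum_yw_y=\mathbb E[\phi'(b^0_Y-k\ell^0)/|\varphi'(b^0_Y)|]$ is strictly increasing in $\beta$. It is at most $1$ at $\beta=-k$ and at least $1$ at $\beta=k$. So it equals $1$ at a unique $\beta$, which is continuous in the mixing weight. The bounds on $G$ follow from those on $\phi'$.

(b) Let $e\le4k$ be the right side of (4). The left side of (C2) is strictly increasing in $b_y$, nonpositive at $b_y^0-e$ and nonnegative at $b_y^0+e$. This gives (4), and the implicit function theorem gives $C^1$ dependence.

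Evaluate $\phi',\phi''$ at $b_Y-k'\ell$, and put
$$A_y=\mathbb E[\phi'';Y=y]+w_y\varphi''(b_y),\qquad\bar\ell_y=\mathbb E[\phi''\ell;Y=y]/A_y\in[0,2].$$
Differentiating (C2) gives $db_y=\bar\ell_y\,dk'+k'\,\mathbb E[\phi''d\ell;Y=y]/A_y$. Hence (5) holds with
$$R=\phi'-k'\phi''\cdot(\ell-\bar\ell_Y),\qquad K=\mathbb E[\phi''\cdot\ell\,(\ell-\bar\ell_Y)].$$
The choice of $k_0$ bounds $R$, and Cauchy–Schwarz gives $K\ge0$. ∎

### A.3 Proof of Theorem 1

We build the orbit backwards in time. If $0<\|y-z\|<s$, define the *predecessor of $z$ through $y$* as
$$x=z+s\frac{y-z}{\|y-z\|}.$$
Then $\|x-y\|=s-\|y-z\|$, and a step of length $s$ from $x$ towards $y$ ends at $z$.

Write $[x]=(\sqrt{x_1^2+x_2^2},x_3)$, which is a 1-Lipschitz map onto a half-plane. The *$n$-ring* over a point of the half-plane consists of its $n$ preimages at angles $2\pi j/n$. A ring of radius $r$ has *mesh* $h=2\pi r/n$. The next lemma uses sideways motion along a ring to absorb the unused part of a step.

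**Lemma 2.** *Let $s\le10^{-4}$. Consider a ring of radius $r\ge1/50$ and mesh $h$, over a point at distance $D$ from $[z]$. Assume $D+2h<s$, and one of the following:*

- *$D\ge0.8s$, with $v=5/8$ and $a=0$;*
- *$D\ge0.99s$, with $v=1/6$ and $a\in\{0,h\}$.*

*Then $z$ has a predecessor $x$ through a ring point $y$ such that $a<\|x-y\|\le a+vh$, and $y$ is the unique ring point nearest to $x$.*

*Proof.* Let $r_z\le1.005r$ be the distance from $z$ to the axis. The point of the full circle at relative angle $\omega$ is at distance $\varrho(\omega)$ from $z$, where
$$\varrho^2=D^2+2rr_z(1-\cos\omega).$$
The unit vector from $z$ to that point has a component of size $\varrho'/r=r_z\sin\omega/\varrho$ along the circle. While $\varrho\le s$,
$$(r_z\sin\omega/\varrho)^2\le(r_z/r)(1-D^2/s^2)\le v^2 .$$

The first ring point with $\omega\ge0$ has $\varrho\le D+h<s-a$. Also, $\varrho$ increases past $s$ before $\omega=\pi$. Take the last ring point $y$ before $\varrho$ reaches $s-a$. Then $\ell=s-\|y-z\|$ lies in $(a,a+vh]$.

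In both cases $v\ell\le0.4h$. The angle between $x$ and $y$ about the axis is therefore at most $v\ell/(r-\ell)<h/(2r)=\pi/n$. ∎

Next take the regular hexagon of side $L$ in the half-plane, centred at $(L,0)$ with a vertex at the origin. Let $\Gamma$ parametrize it by arc length from the origin. The first five edges form the belt and the last is the stream. Define
$$u(\Gamma(\tau))=L-\tau/5\quad(0\le\tau\le5L),\qquad u(\Gamma(\tau))=\tau-5L\quad(5L\le\tau\le6L).$$

**Lemma 3.** *If a shortest arc between points $p,p'$ of the hexagon contains length $B$ of the belt, then $|u(p)-u(p')|\le\|p-p'\|-B/5$.*

*Proof.* Let the arc contain length $A\le L$ of the stream. We claim that $\|p-p'\|\ge\max\{A,(A+B)/2\}$.

This is clear on one edge. For adjacent edges it follows from the obtuse angle between them. For edges separated by one edge, project onto that edge. For opposite edges the distance is at least $\sqrt3L$, while $A+B\le3L$.

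Now $|u(p)-u(p')|=|A-B/5|\le\max\{A,2B/5\}-B/5$, which proves the lemma. ∎

**Proof of Theorem 1.** Put
$$k=\min\{k_0,\,10^{-4}/\bar\eta,\,10^{-4}/\lambda\},\qquad s_t=\eta_tk,\qquad s_*=\min_ts_t .$$
The construction has two components. The rotated hexagon carries the circulation, and a torus lets us hold the Lipschitz constant fixed. Each component has finitely many *stations* in the half-plane, and its stations carry equal generated mass. At time $T+1$, the mass of each station is uniform on the ring over it. All backward choices respect the rotational symmetry of the rings.

*Step 1: the torus.* On the circle of centre $(0.7,0)$ and radius $0.1$, place equally spaced stations with neighbours at distance $\Delta\le s_*/400$. For each $t$ there is $m'_t$ such that stations $m'_t$ apart are at a distance in $[0.993s_t,0.997s_t]$.

Put an $n'$-ring of real points over every station, with $n'$ so large that all meshes are at most $\min\{\Delta/10,\lambda k\}$. Let $h_*$ be the smallest mesh.

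Suppose that at time $t+1$ the samples of each station lie within $\Delta/8$ of its ring. The second case of Lemma 2 applies to ring $i$ and any sample $z$ of station $i+m'_t$. It gives a *low* predecessor with $0<\ell\le h/6$ and a *high* predecessor with $h<\ell\le7h/6$. Both lie within $\Delta/8$ of ring $i$.

Give a fraction $p_t$ of the mass of $z$ to the high predecessor and the rest to the low one. This defines the samples of station $i$ at time $t$, with their partners. We choose $p_t$ in Step 4.

*Step 2: the hexagon.* Choose $\delta\le h_*$ and positive integers $m_t$ with
$$0<\sigma_t:=s_t-m_t\delta<\frac{\delta}{100(T+1)} .$$
These exist by Dirichlet's simultaneous approximation theorem. For any $\epsilon>0$ it gives arbitrarily large $Q$ and integers $m_t$ with $|Qs_t-m_t|<\epsilon$ for all $t\le T$. Take $1/\delta=Q+\epsilon/s_*$ with $\epsilon$ small.

Let $q=\lfloor0.1/\delta\rfloor$ and $L=q\delta\in[0.09,0.1]$. The stations are $\Gamma(\tau_i)$, where $\tau_i=(i+\frac12)\delta$ and $i\in\mathbb Z/6q\mathbb Z$. The real points are the origin and the $n$-rings over the belt stations. Put $\ell_i^0=0$ on the belt and $\ell^0_i=\|\Gamma(\tau_i)\|$ on the stream.

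Call $(i,t)$ a *turn* if the arc from $\tau_i$ to $\tau_i+m_t\delta$ passes a vertex other than the origin. Define lags by $e_i^{T+1}=0$ and
$$e_i^t=0\ \text{ at a turn},\qquad e_i^t=e_{i+m_t}^{t+1}+\sigma_t\ \text{ otherwise}.$$
All lags lie in $[0,\delta/100]$. We construct samples $x$ for station $i$ at time $t$ such that, as $n\to\infty$ with everything else fixed,
$$[x]=\Gamma(\tau_i-e_i^t)+o(1),\qquad0<\ell=\ell_i^0+e_i^t+o(1). \tag{6}$$
A stream sample will have the origin as its partner. A belt sample will have the unique nearest point of its own ring.

Let $z$ be a sample of station $i+m_t$ at time $t+1$, and write $e=e^{t+1}_{i+m_t}$. There are four cases.

1. *Both stations are on the stream.* Take $x=z+s_tz/\|z\|$.

2. *The arc passes the origin.* Take the predecessor through the origin. Here $\|z\|=m_t\delta-\ell_i^0-e+o(1)$. The map $z\mapsto-z$ takes the cone over the first edge to the cone over the last, which gives (6).

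3. *Both stations are on one belt edge.* Take the predecessor through a point $y$ of ring $i$ that is closest in angle to $z$. Then $\varrho=\|y-z\|=m_t\delta-e+o(1)$, which gives (6). For large $n$ we have $\ell\le\delta/90$ and $\varrho\ge\delta/2$. Also $r\ge\delta/4$ and $r_z\le r+\varrho$. So the angle between $x$ and $y$ is at most
$$\frac{\ell\,r_z}{\varrho\,(r-\ell)}\cdot\frac\pi n<\frac\pi n .$$

4. *A turn.* Station $i$ is on the belt, and its ring has radius at least $L/2-s_t>1/50$. The interior angle is $120^\circ$, so up to $o(1)$ the distance $D$ from $[z]$ to $\Gamma(\tau_i)$ lies between $\frac{\sqrt3}2(m_t\delta-e)>0.84s_t$ and $m_t\delta<s_t$. The first case of Lemma 2 applies for large $n$ and gives $\ell=o(1)$.

Fix $n$ so large that all these steps are valid, and that $\|[x]-\Gamma(\tau_i)\|$ and $|\ell-\ell_i^0|$ never exceed $\delta/90$.

*Step 3: the weights.* We give all points of a ring the same weight and level. By symmetry, we may then treat each ring as a single label in (C2) and (C3).

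On the hexagon, use the heights $u$ and the lengths $\ell_i^0$. On the torus, use height $0$ and $\ell^0=h/2$. Give the hexagon generated mass $\alpha$, and apply Lemma 1(a).

The mean of $\ell_i^0$ is $L/12$. Hence $G\le\lambda k$ at $\alpha=0$, and $G\ge L/48>2\lambda k$ at $\alpha=\frac12$. Fix $\alpha\in(0,\frac12)$ with $G=2\lambda k$, and let the resulting weights define $P_r$. From $2\lambda k\le\alpha L/6+\lambda k$ we get
$$\alpha\ge60\lambda k. \tag{7}$$

*Step 4: conditions (C2) and (C3).* For $t=T,\dots,0$ in turn, take the levels from Lemma 1(b) with $k'=k$, so that (C2) holds. Integrating (5) gives
$$G-2\lambda k=\mathbb E[\bar R\,(\ell-\ell^0)],\qquad\tfrac14\le\bar R\le3 .$$
The hexagon contributes at most $\delta/30\le h_*/30$ in absolute value. The torus contributes at most $-h_*/24$ if $p_t=0$, and at least $h_*/24$ if $p_t=1$. By (5), $G$ is Lipschitz in $\ell$ for the $L^1$ norm, so it is continuous in $p_t$. Some $p_t$ therefore gives (C3).

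*Step 5: condition (C1).* Within a ring the levels agree, and the partner is the unique nearest point. Three other comparisons remain.

- *Within the hexagon.* Consider a station and a ring, or the origin, that does not contain its partner. The arc between them contains at least $\delta/2$ of the belt. By Lemma 3, the reference levels and positions satisfy the inequality in (C1) with margin $k\delta/10$. By (4), the two levels and the two distances reduce this margin by at most $4k\delta/90$ in total.

- *Within the torus.* By (4), all levels are within $k\Delta/10$ of $\beta$. The partner is within $\Delta/8$, and the other rings are at least $7\Delta/8$ away.

- *Between components.* The distances exceed $0.39$, while all levels and all values $b_Y-k\ell$ are within $0.11k$ of $\beta$.

Proposition 1 now gives (a) and (c), and shows that the constructed sequence is the orbit of (3).

Finally, the stations in the middle half of the stream carry mass at least $\alpha/18$. Their samples are at distance at least $L/4-\delta\ge1/50$ from $S_r$. By (7), (b) holds with $c=3\lambda k$. ∎

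### A.4 Proof of Corollary 2

Take $k,c$ from Theorem 1 for the linear loss with $\lambda=\bar\eta=1$. After rescaling space, assume $s_t\le k\le1$. Choose increasing $T_j$ such that $a_t\le2^{-j-1}c^2/4$ for $t>T_j$. Apply Theorem 1 with horizon $T_j$ and $\eta_t=s_t/k$. By (c), the resulting orbit is a WGAN orbit with steps $s_t$.

Spread each initial atom over a small ball. For the linear loss, (C2) constrains only masses, and (C1) alone then shows that $(X,Y)$ is an optimal coupling. Since (C1) is strict, the perturbed orbit keeps the same partners and is $c/2$-far up to time $T_j$, if the balls are small enough.

Centre the $j$-th instance at $(20j,0,0)$ and give it mass $2^{-j}$, for $j\ge1$. Suppose that $P_t$ has a density and that every sample is within distance $2$ of its own centre. Normalize optimal potentials of the instances to vanish at their centres. On the balls of radius $2$, they combine into one 1-Lipschitz function. Hence every global optimal potential is optimal for each instance.

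Almost every sample thus steps towards a real point of its own instance, and it stays within distance $2$ of the centre. Densities are preserved, because $x\mapsto x+s(y-x)/\|y-x\|$ has nonzero Jacobian almost everywhere. By induction the instances evolve independently. For $T_j<t\le T_{j+1}$, instance $j+1$ gives $W_1(P_t,P_r)\ge2^{-j-1}c^2/4\ge a_t$. ∎

### A.5 Proof of Theorem 2

Choose $\epsilon\le1/10$ with $1/\epsilon$ an integer and $\frac32-3\epsilon\ge\rho$. Put $k=\min\{k_0,\epsilon^2/(3000\lambda)\}$ and $s=\eta k$.

For an integer $q\ge3$ and $\zeta\in(0,\frac12]$, we define a *track*. Let $p=q/\epsilon$ and $n=q+2+3p\le4q/\epsilon$. Place $4n$ samples of equal mass at intervals of $s$ around a square of side $ns$. On each side, number them $0,\dots,n-1$ from the initial corner, and cut them into consecutive blocks.

A block of type $(m,\theta)$ has $m$ samples. Their common partner is a real point $\theta s$ beyond the last of them. The types on each side are
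$$(q,1-\zeta),\quad(2,\tfrac12),\quad\text{followed by $p$ copies of the pair}\quad(2,\epsilon),\ (1,\tfrac12-2\epsilon).$$

In units of $s$, the gaps between consecutive real points on a side are $\frac32+\zeta$, $\frac32+\epsilon$ and $\frac32\mp3\epsilon$. Real points on different sides are at least $(q-\zeta)s$ apart. So a track has spacing at least $\rho s$.

**Lemma 4.** *There are heights $u\in[0,ns]$ on the samples and real points of a track such that $u(y)-u(x)\le\|y-x\|$ for every sample $x$ and real point $y$. Equality holds exactly when $y$ is the partner of $x$.*

*Proof.* Let $u$ vanish at the corners. Let it rise with slope $1$ from the first sample of each block to its partner, and fall with slope $\mu$ from there to the next sample. On each side, the falling length exceeds the rising length by $(q-1+2\zeta)s>0$. So $u$ returns to zero for some $\mu\in(0,1)$.

Across each block with at least two samples, $u$ increases. Each of the $p$ pairs therefore lowers $u$ by the same amount, ending at zero. Within a pair, no sample is lower than the first. Hence $u\ge0$ at all samples and real points.

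If $x$ lies on the closed side containing $y$, the claim follows from $\mu<1$. Otherwise $\|x-y\|$ strictly exceeds the distance from $y$ to its nearest corner. That distance is at least $u(y)\ge u(y)-u(x)$. ∎

We use two tracks: a small one with $q=3$, and a large one with $q=\lfloor\epsilon/(40s)\rfloor\ge100$. Both have side at most $1/10$. Centre them at $(\pm0.4,0)$ in a plane of $\mathbb R^d$.

Index all samples by $i$, and let $i+1$ be the successor of $i$ on its track, so that $x_{i+1}=x_i+se_i$ for a unit vector $e_i$. Let $\ell_i$ be the distance from $x_i$ to its partner. Write a perturbation of $x_i$ as $V_i=\xi_ie_i+\nu_i$ with $\nu_i\perp e_i$. Define a linear map $M(\zeta,\gamma)$ by
$$(MV)_{i+1}=(\xi_i+\sigma)e_i+(1-s/\ell_i)\nu_i,\qquad\sigma=-\sum_i\gamma_i\xi_i .$$

**Lemma 5.** *For all small $\zeta>0$, the spectral radius of $M(\zeta,\gamma)$ is less than $1$ whenever $\gamma_i\ge0$ and $\sum_i\gamma_i\le\frac14$.*

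*Proof.* The map is continuous up to $\zeta=0$, so by compactness it suffices to treat $\zeta=0$. Suppose $MV=zV$ with $|z|\ge1$.

Sample $q-1$ on each side has $\ell_i=s$. So $\nu$ vanishes at sample $q$, and then at all later samples of that side. The perturbation at the next corner is thus parallel to the old side and perpendicular to the new one. Hence $\xi=0$ at every corner, and $\xi=\sigma(z^{-1}+\dots+z^{-j})$ at every sample numbered $j$. It follows that
$$\sigma\Big(1+\sum_{j\ge1}B_jz^{-j}\Big)=0,$$
where $B_j$ is the sum of $\gamma_i$ over the samples numbered at least $j$.

We now use the Eneström–Kakeya argument. Put $B_0=1$. If the bracket vanished, multiplying it by $1-z^{-1}$ would give $1=\sum_{j\ge1}(B_{j-1}-B_j)z^{-j}$. These coefficients are nonnegative and sum to $1$, and the first is positive. This forces $z=1$, where the bracket is positive.

So $\sigma=0$, and all $\xi_i$ vanish. Then $V$ vanishes at the last sample of each side, and hence everywhere. ∎

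**Proof of Theorem 2.** Fix $\zeta$ as in Lemma 5. Give the large track mass $\alpha$, and apply Lemma 1(a) with the heights from Lemma 4.

On the small track $\ell\le3s$, so $G\le6s\le\lambda k$ at $\alpha=0$. On the large track $qs\in[\epsilon/80,\epsilon/40]$, and the mean of $\ell$ is at least $sq^2/(2n)\ge\epsilon^2/640$. So $G\ge\epsilon^2/1280>2\lambda k$ at $\alpha=1$. Choose $\alpha$ with $G=2\lambda k$. This defines $P_r$ and $P^*$, and $2\lambda k\le2\alpha qs+\lambda k$ gives $\alpha\ge\lambda k$.

Conditions (C2) and (C3) hold by construction. Condition (C1) holds within each track by Lemma 4. It holds between the tracks because their distance exceeds every height. So $P^*$ is regular, and (3) sends $x_i$ to $x_{i+1}$.

On the large track, the samples numbered between $q/4$ and $3q/4$ have total mass at least $\alpha\epsilon/12$. They lie at distance at least $qs/5\ge\epsilon/400$ from $S_r$. This proves (a) and (b).

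For (c), write $P^*=\sum_im_i\delta_{x_i}$. Every distribution close to $P^*$ in $W_\infty$ has the form $\sum_im_i\operatorname{Law}(x_i+V_i)$, with each $V_i$ small in $L^\infty([0,1];\mathbb R^d)$. Keep the partners unchanged.

By Lemma 1(b) and the implicit function theorem, the equation $G(k',\ell)=2\lambda k'$ defines a $C^1$ function $k'(V)$ near $V=0$. By (4), the strict inequalities (C1) persist. Thus all nearby distributions are regular. After relabelling $i$ as $i+1$, the update is a $C^1$ map of $V$ that fixes $0$.

At $V=0$ we have $d\ell_i=-\xi_i$, and the derivative of the unit vector towards the partner is $-\nu_i/\ell_i$. By (5),
$$\eta\,dk'=-\sum_i\gamma_i\,\mathbb E\xi_i,\qquad\gamma_i=\frac{\eta\,m_iR_i}{2\lambda+K}\ge0,\qquad\sum_i\gamma_i\le\frac{3\eta}{2\lambda}\le\frac14 .$$
So the derivative of the update acts as $M(\zeta,\gamma)$ on constant perturbations, and pointwise as $M(\zeta,0)$ on those with mean zero. By Lemma 5, its spectral radius is less than $1$. The update is therefore a contraction near $0$ in an equivalent norm, which proves (c). ∎

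### A.6 Proof of Theorem 3

Put $k=k(f)$ and $s=\eta k$. We have $k>0$. Otherwise, first-order optimality at a constant function would give $\mathbb E_{P_g}h=\mathbb E_{P_r}h$ for all Lipschitz $h$, contrary to $P_g(S_r)=0$.

For $0\le\epsilon<k$, define
$$f_\epsilon(x)=\max_{y\in S_r}\big(f(y)-(k-\epsilon)\|x-y\|\big).$$
Then $f_0\le f$, with equality on $S_r$. Since $\phi$ is strictly increasing, optimality gives $f_0=f$ almost everywhere for $P_g$. For such an $x$, let $y$ be the farthest maximizer in $f_0(x)$, and put $\ell(x)=\|y-x\|>0$. The update sends $x$ to $x'=x+s(y-x)/\ell$.

*Step 1: $\ell\ge s$ with positive probability.* We have $f_\epsilon\ge f$ on $S_r$ and $k(f_\epsilon)\le k-\epsilon$. As $\epsilon\downarrow0$, the quotient $(f_\epsilon-f_0)/\epsilon$ converges boundedly to $\ell$. Hence $J(f_\epsilon)\ge J(f)$ implies
$$2\lambda k\le\mathbb E_{P_g}[\phi'(f)\,\ell]. \tag{8}$$

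Convexity gives $J(0)\ge J(f)\ge J(0)-2k+\lambda k^2$, so $k\le2/\lambda$. If $f$ is negative somewhere on $S_r$, then $f\le4/\lambda$ on the unit ball. Otherwise, optimality under constant shifts gives $\mathbb E_{P_g}\phi'(f)=\mathbb E_{P_r}|\varphi'(f)|\le1$. In both cases $\mathbb E_{P_g}\phi'(f)\le\phi'(4/\lambda)$.

If $\ell<s$ held almost surely, (8) would give $2\lambda<\eta\,\phi'(4/\lambda)$, which contradicts the assumption on $\eta$.

*Step 2: the dimension.* Suppose $d=1$. Split $P_g=P^++P^-$ into the parts moving right and left, and let $\tau$ be translation by $s$. Stationarity reads $P^++P^-=\tau P^++\tau^{-1}P^-$. So the compactly supported signed measure $P^+-\tau^{-1}P^-$ is $\tau$-invariant, and it must vanish. Almost every sample therefore reverses direction after one step.

If $\ell>s$, then $x'$ is interior to $[x,y]$ and the sample does not reverse. If $\ell=s$, then $x'\in S_r$, which has probability zero by stationarity. This contradicts Step 1.

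*Step 3: the spacing.* Suppose the spacing is at least $3s/2$. Put
$$\chi(x)=\min\{2\operatorname{dist}(x,S_r),\,s\},\qquad\Phi=f/k+\chi .$$

If $\ell<s$, then $\|x'-y\|=s-\ell$, and so $f(x')-f(x)\ge k(2\ell-s)$. Every other real point is farther than $s/2$ from $x'$. Therefore
$$\chi(x')-\chi(x)\ge\min\{2(s-\ell),s\}-\min\{2\ell,s\}=s-2\ell,$$
and $\Phi(x')\ge\Phi(x)$.

If $\ell\ge s$, then $f(x')-f(x)=ks$. So $\Phi(x')-\Phi(x)\ge\chi(x')$, which is positive almost surely.

Stationarity gives $\mathbb E[\Phi(x')-\Phi(x)]=0$. Hence $\ell<s$ almost surely, which again contradicts Step 1. ∎
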